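# The complexity of projection onto the intersection of a box and a quadric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of projecting a point of a box onto the intersection of this box and a quadric. In a normal form, consider any family of quadrics generated by nonnegative sums of prescribed quadratic terms and of the coordinates. If one change of variable, applied to every coordinate, makes all these terms concave and the objective convex, then a single semidefinite program computes the projection to tolerance ε, in time polynomial in the input size and log(1/ε). Otherwise the projection is NP-hard. We then quantify this dichotomy for monotone quadrics, whose partial derivatives keep their sign on the box. If each derivative varies by a factor at most κ, the projection is tractable for κ ≤ 2, and for κ ≤ 3 on ellipsoids. Strictly below these thresholds, an iterated quasi-projection converges linearly to the global solution. At distance δ ≤ 1 above them, the best approximation ratio is 1 + Θ(δ³) unless P = NP. For monotone quadrics the ratio √2 is always attainable, and it is optimal under the Unique Games Conjecture.

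## 1 Introduction

We study the Euclidean projection onto the intersection of a box and a quadric. In power systems, the box describes the ranges of the generators, and the quadric describes the power balance with losses. Van Hoorebeeck, Absil and Papavasiliou [1] compute the projection onto a central quadric alone, and insert it into splitting methods to handle the box. Their convergence results concern feasibility or stationarity. Yet on dispatch instances they observe optimal solutions, which their theory does not guarantee. We ask when the global projection can be computed, and how well it can be approximated otherwise.

Earlier work gives sufficient conditions. Squaring the variables convexifies certain diagonal problems [2]. The semidefinite relaxation is exact under sign conditions on the coefficients [3, 4]; see [5] for a recent treatment of such conditions. Criteria for convexity after a change of variables appear in [6]. Xia [7] conjectures, informally, that every polynomially solvable optimization problem has a hidden convex reformulation. Hardness results of a converse type are known for finite domains [8], and for semialgebraic or piecewise linear constraint languages [9, 10]. Restrictions on the sparsity graph of a box-constrained problem are studied in [11]. None of these works classifies the projection problem.

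The paper has two parts. In Section 2, we prove a precise form of Xia's conjecture for the projection (Theorem 2.7). Among families closed under nonnegative sums, hidden convexity is the only source of tractability unless P = NP. No nondegeneracy assumption is needed. The same algorithm solves every tractable family, without knowing the change of variable.

In Section 3, we treat the monotone quadrics that arise in dispatch. We find the exact thresholds of tractability, and the order of the best approximation ratio just beyond them (Theorem 3.6). In particular, with convex quadratic losses, the projection is tractable when marginal losses are at most 50% in absolute value on the box, and this figure cannot be raised. For several one-sided monotone constraints, we obtain the exact approximation ratio under the Unique Games Conjecture (UGC).

Several tools are borrowed. Classifying families through the functions they express, with Max-Cut as the source of hardness, follows [8]. Our relaxation is Shor's, with a standard product constraint. Rounding by the square root of its diagonal comes from [3, 4]. Our iteration combines the gradient-based quasi-projection of [1] with the gradient update of the Hasofer–Lind–Rackwitz–Fiessler method [12].

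## 2 Projection onto the intersection of a box and a quadric

### 2.1 Problem formulation

Let $\mathcal B$ be a box, $\Psi$ a polynomial of degree at most two, and $x^0\in\mathcal B$. All data are rational. The problem is
$$\min\{\|x-x^0\|^2 : x\in\mathcal B,\ \Psi(x)=0\}.\tag{1}$$
We may assume $\Psi(x^0)<0$. Write $x_i-x^0_i=u_i^+\xi_i^+-u_i^-\xi_i^-$, where $\xi_i^\pm\in[0,1]$ and $u_i^\pm$ are the distances from $x_i^0$ to its bounds. Then $\|x-x^0\|^2\le\sum_i (u_i^+\xi_i^+)^2+(u_i^-\xi_i^-)^2$, with equality when all $\xi_i^+\xi_i^-$ vanish. After dropping variables of zero width and renaming, we obtain the *normal form*
$$C^*=\min\Big\{C(x):=\sum_i w_ix_i^2\ :\ x\in[0,1]^n,\ \varphi(x)=D\Big\}.\tag{2}$$
Here $\varphi$ is quadratic, $\varphi(0)=0$, $D>0$, and the $w_i>0$ are squares of rationals. Conversely, (2) is an instance of (1). We write $g=\nabla\varphi$ and $H=\nabla^2\varphi$.

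**Definition 2.1.** An *α-approximation* receives a feasible instance of (2) and a rational $\varepsilon>0$. In time polynomial in the input size and $\log(1/\varepsilon)$, it returns $x\in[0,1]^n$ with $|\varphi(x)-D|\le\varepsilon$ and $C(x)\le\alpha^2C^*+\varepsilon$. It *solves* the problem if $\alpha=1$.

Calling such a task NP-hard means that an algorithm for it would imply P = NP. In reductions, an algorithm run on an infeasible instance is stopped at its time bound. We often use that $\varphi(x)\ge D$ implies feasibility and $C^*\le C(x)$, as one sees by scaling $x$ towards the origin.

Let $\Gamma$ be any set, finite or infinite, of rational quadratic functions $f$, each defined on some cube $[0,1]^d$ and with $f(0)=0$. Let $\langle\Gamma\rangle$ consist of the functions
$$\varphi(x)=\sum_i c_ix_i+\sum_j\omega_jf_j(x_{S_j}),\qquad c_i,\omega_j\ge0,\quad f_j\in\Gamma,$$
where the $S_j$ are tuples of indices, possibly with repetitions. The problem $\mathrm{Proj}(\Gamma)$ is (2) restricted to rational $\varphi\in\langle\Gamma\rangle$. Put $\Gamma^+=\Gamma\cup\{s\mapsto s,\ s\mapsto -s^2\}$.

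**Definition 2.2.** $\Gamma$ is *hidden concave* if there is an increasing homeomorphism $\psi$ of $[0,1]$ such that every $f\in\Gamma^+$ is a concave function of $(\psi(x_1),\dots,\psi(x_d))$.

For example, $\{-s-s^2,\ 3s+3t-st\}$ is hidden concave with $\psi(s)$ proportional to $e^{s/2}-1$. Neither $\psi(s)=s$ nor $\psi(s)=s^2$ works for this set.

### 2.2 KKT conditions

A *Lagrangian* of $\Gamma$ is a function $J=\varphi-\sum_iw_ix_i^2$ with $\varphi\in\langle\Gamma\rangle$ and $w\ge0$. Real coefficients are allowed. Consider the following condition.

**(K)** No Lagrangian has a critical point in the open cube at which its Hessian has a positive eigenvalue.

Any interior point $\bar x$ can be made critical. If $\gamma=\partial_iJ(\bar x)$ is negative, add $|\gamma|x_i$. If it is positive, subtract $\gamma x_i^2/(2\bar x_i)$. Hence (K) implies
$$H\preceq\operatorname{diag}\big(\max\{g_i(x),0\}/x_i\big)\qquad\text{for }\varphi\in\langle\Gamma\rangle,\ x\in(0,1)^n.\tag{3}$$

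We say that $J$ has a *valley* at $s_0$ if the function $h(s)=\max\{J(x):x\in[0,1]^n,\ x_1=s\}$ satisfies $h(s_\pm)>h(s_0)$ for some $s_-<s_0<s_+$.

**Proposition 2.1.** *If (K) fails, some Lagrangian has a valley.*

*Proof.* Let $\bar x$ be an interior critical point of $J$, and let $\mu>0$ be the largest eigenvalue of $\nabla^2J$. Choose an eigenvector $v$ and relabel so that $v_1\ne0$. Up to a constant, $J_1=J-\frac\mu2\sum_{j\ne1}(x_j-\bar x_j)^2$ is a Lagrangian. It is concave in $(x_2,\dots,x_n)$, so $\bar x$ maximizes it on the slice $x_1=\bar x_1$. For small $\tau$ of either sign, $J_1(\bar x+\tau v)=J_1(\bar x)+\mu\tau^2v_1^2/2$. ∎

**Proposition 2.2.** *$\Gamma$ is hidden concave if and only if (K) holds.*

*Proof.* If $\Gamma$ is hidden concave, every $h$ above is concave in $\psi(s)$. There is then no valley, and (K) holds.

Conversely, assume (K). We look for a function $\chi$ on $(0,1)$ such that
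$$v^\top\nabla^2f\,v\le\sum_i\chi(x_i)\,\partial_if(x)\,v_i^2\tag{4}$$
for all $f\in\Gamma^+$, all interior $x$ and all $v$. For $f=s$ and $f=-s^2$, this says $0\le\chi(s)\le1/s$.

*Step 1: every finite subsystem of (4) is solvable.* Suppose that triples $(f_j,x^j,v^j)$ give an unsolvable system in the unknowns $\chi(s)$. Put $g^j=\nabla f_j(x^j)$. Farkas' lemma gives $\omega_j\ge0$ with
$$A:=\sum_j\omega_j(v^j)^\top\nabla^2f_j\,v^j>0,\qquad \sum_{(j,i):\,x^j_i=s}\omega_j\,g^j_i\,(v^j_i)^2=0\quad\text{for all }s.\tag{5}$$
Let $V$ be the set of nonzero numbers $v^j_i$. It generates a finitely generated abelian subgroup of $\mathbb R^\times$. Large boxes in this group give finite sets $T$ for which
$$\partial T:=\bigcup_{v\in V}vT\setminus\bigcap_{v\in V}vT$$
has arbitrarily small relative size $|\partial T|/|T|$.

Introduce variables $X_{s,u}$, indexed by the pairs of reals that occur below, and set
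$$J=\sum_{\tau\in T}\tau^{-2}\sum_j\omega_j\,f_j\big((X_{x^j_i,\,\tau v^j_i})_i\big).$$
Consider the point $\bar X_{s,u}=s$ and the direction $Y_{s,u}=u$. Then $Y^\top\nabla^2J\,Y=A|T|$. For $u\ne0$,
$$u^2\,\partial_{s,u}J(\bar X)=\sum_{(j,i):\,x_i^j=s,\ u\in v_i^jT}\omega_j\,g^j_i\,(v^j_i)^2.$$
This quantity is bounded independently of $T$. By (5), it vanishes unless $u\in\partial T$.

Make $\bar X$ critical as described before (3). This lowers $Y^\top\nabla^2J\,Y$ by at most $\sum_{s,u}u^2|\partial_{s,u}J(\bar X)|/s=O(|\partial T|)$, since $s$ ranges over a fixed finite set. For suitable $T$ the result is still positive, which contradicts (K).

*Step 2: a measurable solution.* By compactness of $\prod_s[0,1/s]$, the whole system (4) has a solution $\chi$. Divide $(0,1)$ into $N$ equal intervals, and let $\pi_N$ send each point to the midpoint of its interval. The step functions $\chi_N=\chi\circ\pi_N$ satisfy $0\le s\chi_N(s)\le2$. Along a subsequence, $s\chi_N$ converges weak-* in $L^\infty$ to some $s\bar\chi$.

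Write (4) at the point $(\pi_Nx_i)_i$, integrate against a nonnegative test function of compact support, and pass to the limit. Taking $v$ in a countable dense set shows that, for each $f$, the function $\bar\chi$ satisfies (4) for almost every $x$ and all $v$.

*Step 3: the change of variable.* Let $\psi'(s)=\exp\int_{1/2}^s\bar\chi$. This is positive, locally Lipschitz and at most $4$. After an affine normalization, $\psi$ is therefore a homeomorphism of $[0,1]$. In the variables $\psi(x_i)$, each $f\in\Gamma^+$ has a locally Lipschitz gradient in the open cube. Almost everywhere, its Hessian is congruent to $\nabla^2f-\operatorname{diag}(\bar\chi(x_i)\partial_if(x))\preceq0$. So $f$ is concave in these variables, and continuity extends this to the closed cube. ∎

### 2.3 Hidden concave case

Let $\mathcal M$ be the set of linear functionals $L$ on polynomials of degree at most two such that $L(1)=1$, $L(p^2)\ge0$ for every affine $p$, and
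$$L(x_i)\ge0,\qquad L(1-x_i^2)\ge0,\qquad L\big((1-x_i)(1-x_j)\big)\ge0.$$
This is a bounded spectrahedron. It contains the evaluation at every point of the cube. Below, "poly" denotes a polynomial in the input size and $\log(1/\varepsilon)$, and we may assume $\varepsilon<D$.

**Algorithm 1 (semidefinite projection).**

1. Set $\delta=\varepsilon/(4n)$, $\varphi_\delta=\varphi+\delta\sum_ix_i$ and $D'=D-\varepsilon/4$.
2. Minimize $L(C)$ over $\{L\in\mathcal M: L(\varphi_\delta)\ge D'\}$, to additive accuracy $\tau=2^{-\mathrm{poly}}$.
3. Return $\bar x=(L(x_i))_i$.

The feasible set in step 2 contains a ball of radius $2^{-\mathrm{poly}}$. Indeed, one can mix the evaluation at a solution of (2) with a small multiple of the uniform measure on the cube. The ellipsoid method [13] therefore performs step 2 in polynomial time.

**Proposition 2.3.** *If $\Gamma$ is hidden concave, Algorithm 1 solves $\mathrm{Proj}(\Gamma)$.*

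*Proof.* For $\lambda>0$, let $y$ maximize $J=\varphi_\delta-\lambda C$ on the cube, and put $\gamma=\nabla J(y)$. Then $\gamma_i\le0$ if $y_i=0$, $\gamma_i\ge0$ if $y_i=1$, and $\gamma_i=0$ otherwise. Let $\Lambda$ be diagonal, with $\Lambda_i=2\lambda w_i+\gamma_i$ if $y_i=1$, and $\Lambda_i=2\lambda w_i$ otherwise. Taylor's formula gives the polynomial identity
$$J(y)-J(x)=\tfrac12(x-y)^\top(\Lambda-H)(x-y)+\sum_{y_i=0}|\gamma_i|x_i+\tfrac12\sum_{y_i=1}\gamma_i(1-x_i^2).\tag{6}$$
If $y_i=0$, then $g_i(y)\le-\delta$. If $y_i>0$, then $g_i(y)/y_i\le\Lambda_i-\delta$. Letting $x\to y$ in (3) yields
$$\Lambda-H\succeq\nu I,\qquad \nu:=\min\{\delta,\,2\lambda\min_iw_i\}.$$
So $y$ is unique, and hence continuous in $\lambda$.

As $\lambda\to0$, $\varphi_\delta(y)$ tends to $\max\varphi_\delta\ge D$. As $\lambda\to\infty$, it tends to $0$. Fix $\lambda$ with $\varphi_\delta(y)=D'$. Comparing $y$ with a solution of (2) gives $C(y)\le C^*$. Comparing it with the origin gives $\lambda\le D'/C(y)$. Since $\varphi_\delta(y)\ge3D/4$, we have $C(y)\ge2^{-\mathrm{poly}}$, and thus $\lambda/\nu\le2^{\mathrm{poly}}$.

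Evaluation at $y$ is feasible in step 2, so the computed $L$ satisfies $J(y)-L(J)\le\lambda\tau$. Applying $L$ to (6) gives
$$\|\bar x-y\|^2\le L(\|x-y\|^2)\le2\lambda\tau/\nu.$$
We have $\bar x\in[0,1]^n$, $|\varphi(y)-D|\le\varepsilon/2$ and $C(y)\le C^*$. A small enough $\tau=2^{-\mathrm{poly}}$ therefore gives the required tolerances. ∎

### 2.4 Remaining case

We first turn a valley into a Boolean choice.

**Proposition 2.4.** *If (K) fails, there is a Lagrangian $J=\varphi-C$, with real algebraic coefficients and all $w_i>0$, that has exactly two maximizers $x^a,x^b$ on the cube. Their first coordinates satisfy $a<b$.*

*Proof.* Take $J_1$ with a valley at $s_0$. For $\theta=(c,w)\in\mathbb R^{2n}$, let $\Phi(\theta)$ be the maximum of $J_1+\sum_i(c_ix_i-w_ix_i^2)$ on the cube. The function $\Phi$ is convex, and each maximizer $x$ gives the subgradient $(x,(-x_i^2)_i)$. No three such vectors are collinear.

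By [14], the set where a convex function on $\mathbb R^{2n}$ has a subdifferential of dimension at least two has σ-finite $(2n-2)$-dimensional Hausdorff measure. So, for almost every $\theta$, there are at most two maximizers at every point of the two lines through $\theta$ in the directions $c_1$ and $w_1$. Choose such a $\theta>0$, small enough to preserve the valley.

If $c_1$ or $w_1$ is now increased, no maximizer has $x_1=s_0$, because $s_+$ or $s_-$ remains better. Suppose that some maximizer at $\theta$ has $x_1<s_0$, and increase $c_1$. Eventually all maximizers have $x_1>s_0$. The parameters with a maximizer on the left of $s_0$, and those with one on the right, form two nonempty closed sets covering a half-line. These sets meet, which gives the required Lagrangian. In the other case, increase $w_1$.

The required property of the coefficients is first-order over $\mathbb Q$. By the Tarski–Seidenberg theorem [15], they can be taken algebraic. ∎

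For a graph $G$, let $U(G)$ be the least number of edges left uncut by a bipartition of its vertices. We use the following consequence of [16].

**Gap Max-Cut.** *There is $\zeta\in(0,1]$ such that, given a cubic graph $G$ on $N$ vertices and an integer $0\le U_0\le 3N/2$, it is NP-hard to distinguish $U(G)\le U_0$ from $U(G)\ge U_0+\zeta N$.*

**Proposition 2.5.** *Suppose that (K) fails and that some $f\in\Gamma$ has a negative mixed second derivative. Then α-approximating $\mathrm{Proj}(\Gamma)$ is NP-hard for some $\alpha>1$.*

*Proof.* Take $J,a,b$ from Proposition 2.4, and suppose $\partial_1\partial_2f<0$. The symmetric function $e(s,t)=f(s,t,0)+f(t,s,0)$ satisfies $2e(a,b)>e(a,a)+e(b,b)$. Add a nonnegative multiple of $s+t$ or of $-s^2-t^2$ so that $e(a,a)=e(b,b)$. After a shift and a positive scaling, these two values are $0$ and $e(a,b)=1$. Let $\ell$ be a Lipschitz constant of $e$ in each variable.

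Put $\eta=\zeta/10$. The continuous function $h(s)=\max_{x_1=s}J-\max J$ vanishes at $a$ and $b$, and is negative elsewhere. For large $M$, therefore,
$$Mh(s)\le\eta-3\ell\operatorname{dist}(s,\{a,b\}).$$
For a cubic graph $G$, rounding to $\{a,b\}$ shows that the maximum of
$$\sum_{uv\in E}e(s_u,s_v)+M\sum_vh(s_v)$$
lies between $\mathrm{MaxCut}(G)$ and $\mathrm{MaxCut}(G)+\eta N$.

Represent each $h$ by a copy of $J$ with its own auxiliary variables. Represent each $f(s,t,0)$ by $\max_z\{f(s,t,z)-M'\|z\|^2\}$, which tends to it uniformly as $M'\to\infty$. Approximate the coefficients by rationals, and the weights by squares of positive rationals. We obtain a Lagrangian $J_G=\varphi_G-C_G$, with $O(N)$ terms and coefficients in a fixed finite set, such that
$$|\max J_G+KN-\mathrm{MaxCut}(G)|\le2\eta N$$
for a rational constant $K$.

Run an α-approximation with $\varepsilon=1$ for each positive integer $D$ up to a bound $O(N)$ on $\varphi_G$. Keep the best value of $J_G$ among the outputs and the origin. If $x$ maximizes $J_G$, the choice $D=\lfloor\varphi_G(x)\rfloor$, or the origin when this is zero, gives at least
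$$\max J_G-3-(\alpha^2-1)C_G(\mathbf 1).$$
Since $C_G(\mathbf 1)=O(N)$, this decides Gap Max-Cut for large $N$ when $\alpha$ is close enough to $1$. ∎

**Proposition 2.6.** *Suppose that (K) fails and that all mixed second derivatives in $\Gamma$ are nonnegative. Then solving $\mathrm{Proj}(\Gamma)$ is NP-hard.*

*Proof.* The Lagrangian of Proposition 2.4 is now supermodular. Its maximizers are closed under coordinatewise maximum and minimum, so $x^a\le x^b$. Hence
$$\Delta:=\varphi(x^b)-\varphi(x^a)=C(x^b)-C(x^a)>0.$$
The Łojasiewicz inequality [15] gives constants $K,p\ge1$ such that $\operatorname{dist}(x,\{x^a,x^b\})\le K(\max J-J(x))^{1/p}$ on the cube.

We reduce from Partition. Given positive integers $n_1,\dots,n_N$ with sum $A$, take disjoint blocks of variables $x^{(j)}$ and set
$$\hat\varphi=\sum_jn_j\varphi(x^{(j)}),\quad \hat C=\sum_jn_jC(x^{(j)}),\quad D=\tfrac A2\big(\varphi(x^a)+\varphi(x^b)\big),\quad R=\tfrac A2\big(C(x^a)+C(x^b)\big).$$
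Note that $D-R=A\max J\ge0$ and $R>0$. Call a point *good* if $|\hat\varphi-D|\le\varepsilon$ and $\hat C\le R+\varepsilon$.

At a good point, each block satisfies $\max J-J(x^{(j)})\le2\varepsilon$. Rounding every block to the nearer of $x^a,x^b$ thus changes $\hat\varphi$ by $O(A\varepsilon^{1/p})$. After rounding, $\hat\varphi-D=\Delta(\sum_{j\in S}n_j-A/2)$ for some set $S$. For $\varepsilon=cA^{-p}$ with a small constant $c$, every good point therefore rounds to a partition.

Conversely, a partition gives a point with $\hat\varphi=D$ and $\hat C=R$. Fixed algebraic numbers can be approximated in polynomial time. So we can replace $\hat\varphi$ and $\hat C$ by admissible rational data within $\varepsilon/10$ uniformly, and $D$ by a rational in $[D-\varepsilon/5,\,D-\varepsilon/10]$. If a partition exists, the new instance is feasible with optimum at most $R+\varepsilon/10$. Solving it to tolerance $\varepsilon/10$ returns a good point. ∎

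### 2.5 Bringing everything together

Propositions 2.2, 2.3, 2.5 and 2.6 give the classification.

**Theorem 2.7.** *Let $\Gamma$ be any set of rational quadratic functions on unit cubes, vanishing at the origin. If $\Gamma$ is hidden concave, Algorithm 1 solves $\mathrm{Proj}(\Gamma)$ in the sense of Definition 2.1. Otherwise, solving $\mathrm{Proj}(\Gamma)$ is NP-hard.*

Algorithm 1 uses neither $\Gamma$ nor $\psi$.

## 3 Monotone quadrics

### 3.1 Spread

We call (1) *monotone* if no partial derivative of $\Psi$ changes sign on $\mathcal B$. Its *spread* is the least $\kappa\ge1$ such that $\max_{\mathcal B}|\partial_i\Psi|\le\kappa\min_{\mathcal B}|\partial_i\Psi|$ for all $i$. It is $\infty$ if no such number exists.

Orient the axes so that $\nabla\Psi\ge0$. If $x$ is feasible, the segment from $x^0$ to $\max(x,x^0)$ contains a feasible point that is no farther from $x^0$. So only the variables $\xi_i^+$ are needed in the normal form, and we use this smaller form from now on. It has $g\ge0$ and spread at most $\kappa$. If the quadric is an ellipsoid, then $H\succeq0$ or $H\preceq0$. We discard variables with $g_i\equiv0$.

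Let $m_i$ be the minimum of $g_i$ on the cube. Write $H=H^+-H^-$ and $|H|=H^++H^-$ entrywise. Then
$$g(x)=m+H^+x+H^-(\mathbf 1-x),\qquad |H|\mathbf 1\le(\kappa-1)m\quad(\kappa<\infty).\tag{7}$$
For finite $\kappa$, we have $m>0$.

Put $\Lambda(x)=\operatorname{diag}(g_i(x)/x_i)$. In the variables $x_i^2$, the Hessian of $\varphi$ is congruent to $H-\Lambda(x)$. Hence the functions with $H\preceq\Lambda(x)$ on $(0,1]^n$ form a hidden concave family, with $\psi(s)=s^2$. By (3), this family contains every hidden concave family of nondecreasing quadratics.

**Proposition 3.1.** *Let $\kappa<\infty$ and $x\in(0,1]^n$.*

1. *With $\theta=\kappa-1$, we have $\pm H\preceq\theta\operatorname{diag}(m)\preceq\theta\Lambda(x)$.*
2. *If $H\succeq0$, then $H\preceq\theta\Lambda(x)$ with $\theta=2(\kappa-1)/(\kappa+1)$.*

*Consequently, Algorithm 1 solves all monotone instances with $\kappa\le2$, and all ellipsoidal ones with $\kappa\le3$.*

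*Proof.* For a symmetric matrix $A$ with nonnegative entries and $y>0$, the arithmetic–geometric mean inequality gives
$$|z^\top Az|\le\sum_iz_i^2(Ay)_i/y_i.\tag{8}$$
Since $|z^\top Hz|\le|z|^\top|H||z|$, it suffices to bound $z^\top|H|z$ for $z\ge0$. Item 1 follows from (7) and (8) with $y=\mathbf 1$.

For item 2, let $\eta=(\kappa-1)/(\kappa+1)$. Since $H\succeq0$, we have $z^\top H^-z\le z^\top H^+z$. Hence $z^\top|H|z\le z^\top Az$ for $A=2\eta H^++(1-\eta)|H|$. As $(1-\eta)(\kappa-1)=2\eta$, (7) gives $Ax\le2\eta(H^+x+m)\le2\eta g(x)$. Apply (8) with $y=x$.

Finally, if $H\preceq0$, then $H\preceq\Lambda(x)$ trivially. The last claim follows from Proposition 2.3. ∎

### 3.2 Iterated quasi-projection

The gradient-based quasi-projection of [1] follows $\nabla\Psi$ until it meets the quadric. We clip this path to the box, and restart it from $x^0$ with the updated gradient:
$$x^{k+1}=\mathrm{Pr}_{\mathcal B}\big(x^0+\beta_k\nabla\Psi(x^k)\big),\qquad\Psi(x^{k+1})=0.$$

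**Algorithm 2 (iterated quasi-projection, normal form).** Start from $x^0=0$. Set $x_i^{k+1}=\min\{1,\beta_kg_i(x^k)/w_i\}$, where $\beta_k>0$ is the least value for which $\varphi(x^{k+1})=D$.

For a feasible instance of finite spread, $\beta_k$ exists because $g>0$ and $\varphi(\mathbf 1)\ge D$. It is found by sorting the breakpoints and updating a quadratic in $\beta$. A step costs $O(\mathrm{nnz}(H)+n\log n)$ arithmetic operations and one square root.

**Proposition 3.2.** *Consider a feasible monotone instance, and put $\Delta_k=C(x^k)-C^*$. For $k\ge1$:*

1. *if $\kappa<2$, then $\Delta_{k+1}\le(\kappa-1)^2\Delta_k$;*
2. *if $H\succeq0$ and $\kappa<3$, then $\Delta_{k+1}\le\big(1-\frac{3-\kappa}{164}\big)\Delta_k$.*

*In both cases the solution $x^*$ is unique, $\Delta_1\le(\kappa^4-1)C^*$, and $C(x^k-x^*)\le\Delta_k/(1-\theta)$, with $\theta$ as in the corresponding item of Proposition 3.1.*

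*Proof.* Consider one step $x\mapsto x'$ from a feasible $x$. Put $g=g(x)$, $d=x'-x$ and $\Lambda=\operatorname{diag}(g_i/x_i')\succeq\operatorname{diag}(m)$. We have $\beta\Lambda_i\ge w_i$, with equality unless $x_i'=1$. So, for any $z$ in the cube and $e=z-x'$,
$$C(z)-C(x')\ge\beta\sum_i\Lambda_i(z_i^2-x_i'^2)=\beta\big(2g^\top e+e^\top\Lambda e\big).\tag{9}$$
If $z$ is feasible, then $0=\varphi(z)-\varphi(x')=g^\top e+d^\top He+\frac12e^\top He$. Therefore
$$C(z)-C(x')\ge\beta\big(e^\top(\Lambda-H)e-2d^\top He\big).\tag{10}$$
Taking $z=x$ gives
$$C(x)-C(x')\ge\beta\,d^\top(\Lambda+H)d.\tag{11}$$

In both cases $\Lambda+H\succ0$, so every solution $x^*$ is a fixed point of the step. Inequality (10) at $x=x'=x^*$ gives $C(z)-C^*\ge(1-\theta)C(z-x^*)$ for feasible $z$. This proves uniqueness and the distance bound.

Next, any two outputs $y,\tilde y$ of a step satisfy $y\le\kappa^2\tilde y$. This is immediate if their step sizes obey $\beta\le\kappa\tilde\beta$. Otherwise $y\ge\tilde y$, and strict monotonicity of $\varphi$ forces $y=\tilde y$. The bound on $\Delta_1$ follows.

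*Case 1.* Take $x=x^k$ and $z=x^*$ in (10), and minimize its right side over $e$. This gives
$$\Delta_{k+1}\le\beta\,d^\top H(\Lambda-H)^{-1}Hd.$$
Every eigenvalue $\mu$ of $\Lambda^{-1/2}H\Lambda^{-1/2}$ lies in $[-\theta,\theta]$, and so $\frac{\mu^2}{1-\mu}\le\frac{\theta^2}{1-\theta^2}(1+\mu)$. With (11), we get $\Delta_{k+1}\le\frac{\theta^2}{1-\theta^2}(\Delta_k-\Delta_{k+1})$, which is the claim.

*Case 2.* Let $x=x^k$, $p=x^*-x$, $t=(1-\theta)/41$, and $z_i=\sqrt{(1-t)x_i^2+t(x_i^*)^2}$. Since $x^*\le9x$, we have $z\le(1+40t)x$. Also $z_i^2-(x_i+tp_i)^2=t(1-t)p_i^2$. Hence
$$z_i-x_i\ge tp_i+\frac{t(1-t)p_i^2}{2z_i}\ge tp_i+\frac{t\theta p_i^2}{2x_i}.$$
By Proposition 3.1, $g^\top(z-x)\ge t(g^\top p+\frac12p^\top Hp)=0$. Convexity of $\varphi$ gives $g^\top(x'-x)\le0$. Thus (9) yields $C(x')\le C(z)=C(x)-t\Delta_k$. Finally, $t\ge(3-\kappa)/164$. ∎

Case 2 covers points inside an ellipsoid. For points outside, the problem is convex.

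### 3.3 Hardness above the thresholds

**Proposition 3.3.** *There is an absolute constant $c>0$ such that, for every $\delta\in(0,1]$, $(1+c\delta^3)$-approximation is NP-hard on monotone instances of each of the following types:*

- *nonsingular hyperboloids with spread at most $2+\delta$;*
- *ellipsoids with spread at most $3+\delta$.*

*Proof.* Take an instance $(G,U_0)$ of Gap Max-Cut. Choose a rational $z\in[\delta/24,\delta/12]$. Put $a=1-z$ and $\eta=\zeta/9$, where we may take $\zeta$ rational. Each vertex has two variables $s_v,t_v\in[0,1]$, and we write $p_v=1-s_v$, $q_v=1-t_v$. Let $x^0=0$ and
$$F=\sum_v\Big(\frac a2(p_v+q_v-z)^2+zp_vq_v\Big)+\eta z\sum_{uv\in E}(p_up_v+q_uq_v),$$
$$\Psi(x)=\lambda\big(\|x\|^2-(1+a^2)N\big)-F(x)+\eta z^3U_0.$$
Take $\lambda=a/2$ for the hyperboloid and $\lambda=1$ for the ellipsoid. Then $\gamma:=2\lambda-a$ equals $0$ or $1+z$. We have $\Psi(0)<0<\Psi(\mathbf 1)$, so the instance is feasible.

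*Spread.* Differentiation gives
$$\partial\Psi/\partial s_v=a^2+\gamma s_v+q_v+\eta z\sum_{u\sim v}p_u,$$
and symmetrically for $t_v$. The spread is thus at most $1+(\gamma+1+z)/a^2$. Since $(1+z)/(1-z)^2\le1+6z$, this is at most $2+6z$ and $3+12z$, respectively.

*Type.* The Hessian is within $z/3$, in operator norm, of a matrix with eigenvalues $\gamma\pm1$. It is positive definite for $\gamma=1+z$. For $\gamma=0$ it is nonsingular and indefinite. In that case the centre lies on the line $\mathbb R\mathbf 1$ and maximizes $\Psi$ on this line. So $\Psi$ is positive at the centre, which is not on the quadric.

*If $U(G)\le U_0$.* Put $(s_v,t_v)=(1,a)$ or $(a,1)$ according to an optimal cut. Then $\|x\|^2=(1+a^2)N$ and $\Psi(x)\ge0$. Hence $C^*\le(1+a^2)N$.

*If $U(G)\ge U_0+\zeta N$.* For any point of the cube, put $P=p/z$ and $Q=q/z$. As $a/2\ge z$,
$$z^{-3}F\ge\sum_v\big((P_v+Q_v-1)^2+P_vQ_v\big)+\eta\sum_{uv\in E}(P_uP_v+Q_uQ_v).$$
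Cut the graph according to whether $P_v\ge Q_v$, and let $r_v=\max\{0,1-\max(P_v,Q_v)\}$. If, say, $Q_v\le P_v<1$, the vertex term is at least $(Q_v-r_v)^2+Q_v^2\ge r_v^2/2$. The term of an uncut edge is at least $1-r_u-r_v$. Therefore
$$z^{-3}F\ge\eta U(G)+\sum_v\big(r_v^2/2-3\eta r_v\big)\ge\eta U(G)-\tfrac92\eta^2N\ge\eta U_0+\tfrac12\eta\zeta N.$$
For small $\varepsilon$, every point with $|\Psi(x)|\le\varepsilon$ then satisfies $\|x\|^2\ge(1+a^2)N+\frac12\eta\zeta z^3N-\varepsilon$. The two cases differ by a factor $1+\Omega(\delta^3)$. ∎

### 3.4 Approximate projection

**Algorithm 3 (rounding with factor $\rho\ge1$).**

1. Minimize $L(C)$ over $\{L\in\mathcal M:L(\varphi)\ge D-\varepsilon/2\}$, as in Algorithm 1.
2. Set $r_i=\sqrt{L(x_i^2)}$ and $\hat x_i=\min\{1,\rho r_i\}$.
3. If $\varphi(\hat x)>D$, scale $\hat x$ towards the origin until it meets the quadric. Return a rational approximation of the resulting point.

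We have $C(\hat x)\le\rho^2L(C)$. So Algorithm 3 is a ρ-approximation whenever $L(\varphi)\le\varphi(\hat x)$. We first prove this inequality for functions of two variables.

For $\kappa\in[2,\infty]$, put $b=\kappa/(\kappa-1)$, with $b=1$ if $\kappa=\infty$, and define
$$\rho(\kappa)=\sup_{(s,t)\in[0,1]^2\setminus\{0\}}\frac{b-\sqrt{(b-s)(b-t)}}{\sqrt{(s^2+t^2)/2}}.\tag{12}$$
The numerator is at most $\max(s,t)$, and the quotient is $1$ when $s=t$. Hence $1\le\rho(\kappa)\le\sqrt2=\rho(\infty)$.

**Proposition 3.4.** *Let $f(s,t)=a_1s+a_2t+1-(1-s)(1-t)$ with $a_1,a_2\ge0$, and let $L\in\mathcal M$. Then $L(f)\le f(\hat s,\hat t)$ in each of the following cases:*

1. *$a_1a_2=\sigma^{-2}$ with $\sigma\ge1$, and $\rho=1+\frac2{27}(\sigma-1)^3$;*
2. *$a_1=a_2=b-1$, and $\rho=\rho(\kappa)$.*

*Proof. Case 1.* If $\hat s=1$ or $\hat t=1$, the claim follows from $L(s)\le r_1$, $L(t)\le r_2$ and $L((1-s)(1-t))\ge0$. So assume $(\hat s,\hat t)=\rho r$. Put
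$$e_1=r_1-L(s),\quad e_2=r_2-L(t),\quad q=\sqrt{r_1r_2},\quad Z=(1-r_1)(1-r_2)-L\big((1-s)(1-t)\big).$$
Then $L(f)-f(r)=Z-a_1e_1-a_2e_2$. We may assume that this is positive.

The variances of $s$ and $t$ under $L$ are at most $2r_1e_1$ and $2r_2e_2$. Bounding their covariance by the Cauchy–Schwarz inequality gives
$$Z\le2q\sqrt{e_1e_2}\le\sigma q\,(a_1e_1+a_2e_2).$$
Hence $\sigma q>1$. Also $Z\le(1-r_1)(1-r_2)\le(1-q)^2$. Therefore
$$L(f)-f(r)\le(1-q)^2\Big(1-\frac1{\sigma q}\Big),\qquad f(\rho r)-f(r)\ge(\rho-1)(a_1r_1+a_2r_2)\ge\frac{2(\rho-1)q}{\sigma}.$$
With $y=1/q-1\in[0,\sigma-1]$, it suffices that $\rho-1\ge\frac12y^2(\sigma-1-y)$. The maximum of the right side is $\frac2{27}(\sigma-1)^3$.

*Case 2.* Now
$$f=b^2-(b-s)(b-t)=\tfrac12\big(s^2+t^2+b^2-(s+t-b)^2\big).\tag{13}$$
If $r_1+r_2\le b$, then $L((s+t-b)^2)\ge(r_1+r_2-b)^2$, and $L(f)\le f(r)\le f(\hat s,\hat t)$.

Otherwise, assume $r_1\ge r_2$ and let $R=r_1^2+r_2^2$. Move from $r$ along the circle $s^2+t^2=R$, increasing $s$, until $s+t=b$ or $s=1$. Call the endpoint $(s_0,t_0)$. We claim that $L(f)\le f(s_0,t_0)$. If $s_0+t_0=b$, this follows from (13). If not, then $s_0=1$ and $\lambda=(b-1)/(2t_0)\in[0,\frac12)$. We apply $L$ to the identity
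$$f(1,t_0)-f(s,t)+\lambda(s^2+t^2-R)=\lambda(s+t-1-t_0)^2+(1-2\lambda)(1-s)(1-t).$$

If $\hat s=1$, then $(\hat s,\hat t)\ge(s_0,t_0)$ and we are done. Otherwise, let $\tau=\rho\sqrt{R/2}\le1$. We have $\hat s^2+\hat t^2=2\tau^2$ and $b<\hat s+\hat t\le2\tau$. By (13) and then (12), $f(\hat s,\hat t)\ge f(\tau,\tau)\ge f(s_0,t_0)$. ∎

**Proposition 3.5.** *For a monotone instance of spread at most $\kappa\ge2$, we have $L(\varphi)\le\varphi(\hat x)$ for each of the following factors:*

- *$\rho=\rho(\kappa)$;*
- *$\rho=1+\frac2{27}(\kappa-2)^3$, if $\kappa<\infty$;*
- *$\rho=1+\frac1{108}(\kappa-3)^3$, if $H\succeq0$ and $3\le\kappa<\infty$.*

*Proof.* By (7),
$$\varphi=m^\top x+\tfrac12x^\top H^+x+\sum_iH^-_{ii}\big(x_i-\tfrac12x_i^2\big)+\sum_{i<j}H^-_{ij}\big(1-(1-x_i)(1-x_j)\big).$$
Suppose that $H^-v\le\sigma\operatorname{diag}(m)v$ for some $v>0$. Transfer to each pair $i<j$ the linear terms $H^-_{ij}(a_1x_i+a_2x_j)$, where $a_1=v_j/(\sigma v_i)$ and $a_2=v_i/(\sigma v_j)$. Proposition 3.4 applies to these pairs.

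What remains is a nonnegative combination of the functions $x_i$, $x_ix_j$ and $x_i-x_i^2/2$. Each such function $f$ is nondecreasing, and satisfies $L(f)\le f(r)$ by the Cauchy–Schwarz inequality.

By (7), we may take $v=\mathbf 1$ and $\sigma=\kappa-1$. This gives the first two factors; for $\kappa=\infty$, nothing is transferred. If $H\succeq0$, then
$$z^\top H^-z\le\tfrac12z^\top|H|z\le\tfrac{\kappa-1}2\sum_im_iz_i^2.$$
The Perron–Frobenius theorem, applied to each irreducible block of $\operatorname{diag}(m)^{-1}H^-$, then provides $v$ for $\sigma=(\kappa-1)/2$. This gives the third factor. ∎

### 3.5 Comparison

Propositions 3.1, 3.3 and 3.5 combine as follows.

**Theorem 3.6.** *For monotone instances of (1) with $x^0\in\mathcal B$, and for $0<\delta\le1$, the following bounds hold. The lower bounds assume P ≠ NP, and $c>0$ is an absolute constant.*

| Quadrics | Spread at most | Best approximation ratio |
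|---|---|---|
| All | $2$ | $1$ |
| All | $2+\delta$ | between $1+c\delta^3$ and $1+2\delta^3/27$ |
| Ellipsoids | $3$ | $1$ |
| Ellipsoids | $3+\delta$ | between $1+c\delta^3$ and $1+\delta^3/108$ |
| All | $\infty$ | at most $\sqrt2$ |

### 3.6 Extensions and applications

The rounded point $\hat x$ depends only on $L$ and $\rho$. We can therefore minimize $C$ on the cube under any number of constraints $\varphi_j(x)\ge D_j$, where the $\varphi_j$ are nondecreasing quadratics. Definition 2.1 is then read with $\varphi_j(x)\ge D_j-\varepsilon$.

**Proposition 3.7.** *Let $\kappa\in[2,\infty]$. If all $\varphi_j$ have spread at most $\kappa$, this problem has a $\rho(\kappa)$-approximation. Under the UGC, every smaller constant ratio is NP-hard. Under the UGC, every ratio below $\sqrt2$ is also NP-hard for (2) with a single monotone quadric of unrestricted spread.*

*Proof.* For the upper bound, impose all the constraints in step 1 of Algorithm 3, omit the scaling in step 3, and apply Proposition 3.5 to each $\varphi_j$.

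For the lower bound we use [17]. Under the UGC, for every $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs having an independent set of size $(\frac12-\eta)N$ from those having none of size $\eta N$.

Take rationals $s\ge t$ that nearly attain (12), and let $\tau$ be the corresponding numerator. With $f$ as in (13), we have $f(\tau,\tau)=f(s,t)$. Minimize $\|x\|^2$ subject to $f(x_u,x_v)\ge f(s,t)$ for every edge $uv$.

In the first case, assign $t$ to the independent set and $s$ elsewhere. This costs at most $((\frac12+\eta)s^2+(\frac12-\eta)t^2)N$. In the second case, the vertices with $x_v<\tau-\sqrt\varepsilon$ form an independent set for any admissible output. The cost is then at least $(1-\eta)(\tau-\sqrt\varepsilon)^2N$. Taking $\eta$ and $\varepsilon$ small proves the claim.

For the last assertion, take $b=1$ and $(s,t)=(1,0)$. Then $f\le1$, so the single equation $\sum_{uv\in E}f(x_u,x_v)=|E|$ enforces all the edge constraints, with the same tolerance. ∎

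In economic dispatch, $\Psi(x)=\sum_ix_i-\mathrm{Loss}(x)-\mathrm{Demand}$, where the loss is quadratic and may have a linear term. If $|\partial_i\mathrm{Loss}|\le\ell<1$ on the box, then $\kappa\le(1+\ell)/(1-\ell)$. The projection is thus tractable for $\ell\le1/3$, and for $\ell\le1/2$ when the loss is convex. For $\ell=0.1$, each step of Algorithm 2 after the first divides the optimality gap by more than $20$.

Both bounds on $\ell$ are sharp. In Proposition 3.3, all partial derivatives have the same range. A positive multiple of $-\Psi(\mathbf 1-x)$ therefore has the dispatch form with $\ell=(\kappa-1)/(\kappa+1)$, and its loss is convex in the ellipsoid case.

The thresholds do not extend to general polytopes. Intersect the cube with the hyperplane $\sum_ix_i=k$, and consider the quadric
$$\sum_ix_i-k+\eta\Big(\sum_ix_i(1-x_i)+\sum_{uv\in E}x_ux_v\Big)=0,\qquad\eta>0.$$
It meets this polytope exactly when the graph has an independent set of size $k$, while its spread tends to $1$ as $\eta\to0$.

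## 4 Conclusion

For points of the box, the families $\mathrm{Proj}(\Gamma)$ split into two classes. The hidden concave ones are solved by one semidefinite program, and all others are NP-hard. For monotone quadrics, the boundary lies at spread $2$, or at spread $3$ for ellipsoids, and the best approximation ratio initially grows cubically beyond it.

Three questions remain. We have not determined the exact ratio for a single quadric of finite spread above the threshold. We do not know whether hidden concavity of a finite set $\Gamma$ is decidable. Finally, the results are theoretical, and Algorithm 2 should be compared numerically with the splitting methods of [1].
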